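\documentclass[twocolumn]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[round]{natbib}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\alg}{\mathbf{alg}}
\newcommand{\labels}{\mathbf{labels}}

\title{Distributed Labeling: Two Classes at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a data set is labeled by many teachers who share no class names, part
of their work is spent on reconciling their answers. Gilad-Bachrach,
Bar-Hillel and Ein-Dor proved that the label efficiency of this process is
at most $\min(1,2\alpha/(1+\alpha))$, where $\alpha$ is the workload of one
teacher divided by the number of classes. We give a short proof of their
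theorem. It uses a single symmetry, the exchange of two classes on a
connected component, and linearity of expectation. The proof yields the
stronger bound $\min(1,\alpha)$. Separately, we describe an algorithm whose
efficiency is at least $\alpha/(1+2\alpha)$. The optimal efficiency is
therefore asymptotic to $\alpha$ as $\alpha\to0$, which answers a question
of the same authors.
\end{abstract}

\section{Introduction}

Suppose that a large archive of photographs has to be sorted by the person
shown, and that the work is shared among many teachers. Each teacher can
sort a small pile without error. However, the people are strangers to all of
them, so the ``first person'' in one pile has nothing to do with the ``first
person'' in another. To connect the piles, some photographs must be shown
again. If the piles are small compared with the number of people, this
repeated work accounts for most of the cost.

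\citet{gbe09} formalized this situation as the distributed labeling problem.
Their main theorem (Theorem~3 in their paper) shows that the repeated work
is unavoidable, even for adaptive and randomized algorithms. In this paper
we give a simpler proof of that theorem. We look at two classes at a time
and ask how often they must meet. Any comparison that reveals something new
about the split between these two classes is a fair coin toss, and the
number of tosses needed is the number of edges in a spanning tree.

\subsection{Relevant literature}

The proof of \citet{gbe09} follows one instance until it first meets a
member of its own class. It estimates the conditional probability of a match
after $i$ failures, solves the resulting recurrence by induction, and sums
the tail probabilities of the number of teachers who see the instance. We
keep their choice of uniformly random labels, but need none of these three
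steps.

Much later work concerns recovering a partition of $n$ instances into $c$
classes from pairwise comparisons. Randomized algorithms need $\Omega(nc)$
comparisons (see \citealp{ms17}), and \citet{bms25} transfer such bounds to
larger queries by splitting a query into pairs, as we do here. This gives
the order of magnitude in the theorem, but not its constant. For
deterministic algorithms, \citet{lm22} proved the exact bound
$(c-1)n-\binom c2$. They use the edge count for uniquely colorable graphs
\citep{t84,x90}, which comes from Kempe's exchange of two colors on a
component, followed by a sum over the pairs of colors. Their bound does not
hold for randomized algorithms.

Our proof is an averaged form of that edge count. The idea of averaging
within a pair of classes comes from \citet{lpss21}, who characterized the
pairwise algorithms that are best on average for a uniformly random
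partition. Thus the ingredients are known. Our contribution is to assemble
them into a short proof for distributed labeling, and to show that the
resulting bound is asymptotically sharp. No result from these papers is
assumed below.

On the algorithmic side, the representatives algorithm of \citet{gbe09} has
efficiency about $2\alpha/3$ for small $\alpha$. \citet{lkh21} study further
schemes with the same kind of teacher.

\subsection{The distributed labeling problem}

There are $n$ instances, and each instance $x$ has a hidden label
$y(x)\in\{1,\ldots,c\}$. Every assignment $y$ is a possible input. A teacher
receives at most $l$ instances, charges one label for each, and reports how
they split into classes. The names that a teacher gives to the classes carry
no further information. An algorithm chooses what to send to the teachers,
adaptively and possibly at random, and must return the true partition of all
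the instances. We assume $n,c,l\ge2$.

\begin{definition}[\citealp{gbe09}]
Let $\labels(\alg,y,l)$ be the expected number of labels that the algorithm
$\alg$ pays for on input $y$. Its \emph{efficiency} is
\[
f(\alpha,\alg)=\lim_{c\to\infty}\lim_{n\to\infty}
\frac{n}{\max_y\labels(\alg,y,\lfloor\alpha c\rfloor)} .
\]
The \emph{optimal efficiency} is $f^*(\alpha)=\sup_{\alg}f(\alpha,\alg)$.
\end{definition}

Our bounds hold whether these limits are read as upper or as lower limits.
By a \emph{comparison} we mean the question whether $y(u)=y(v)$, for two
instances $u$ and $v$.

\subsection{Main results}

In Section~\ref{sec:upper} we prove that $f^*(\alpha)\le\min(1,\alpha)$,
which implies the theorem of \citet{gbe09} for every $\alpha$. That section
contains the entire proof. Section~\ref{sec:alg} is an independent
supplement, in which we show that $f^*(\alpha)\ge\alpha/(1+2\alpha)$.
Together, the two bounds give $f^*(\alpha)/\alpha\to1$ as $\alpha\to0$.

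\section{The optimal efficiency}\label{sec:upper}

In this section we bound the efficiency of an arbitrary algorithm.

\begin{theorem}\label{th:upper}
For every $\alpha>0$,
\[
f^*(\alpha)\le\min(1,\alpha)\le\min\left(1,\frac{2\alpha}{1+\alpha}\right).
\]
\end{theorem}

The theorem rests on a count of the meetings between two fixed classes.

\begin{lemma}\label{le:two}
Consider a deterministic algorithm that finds the partition of every input
by comparisons. Let the labels be uniform and independent, and fix classes
$a\ne b$. The expected number of comparisons between a member of $a$ and a
member of $b$ is at least $n/c-1/2$.
\end{lemma}

\begin{proof}
Let $V$ be the set of instances labeled $a$ or $b$, and let $G$ be the graph
on $V$ whose edges are the pairs compared so far. To \emph{flip} a component
of $G$ is to exchange the labels $a$ and $b$ on it. A flip preserves $V$ and
all the answers so far, because a compared pair with exactly one flipped
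member has its other member outside $V$. So on the flipped input the
algorithm reaches the same graph and takes the same next step.

Call a comparison a \emph{link} if it joins two components of $G$. The
algorithm cannot stop while $G$ has two or more components, since flipping
one of them would change the partition but not the output. Hence it makes at
least $|V|-1$ links.

Now consider the inputs on which the $t$-th comparison is a link. Flipping
the component of its first member, just before the comparison, pairs off
these inputs and reverses the answer. So on exactly half of them the link is
between $a$ and $b$. Summing over $t$, the expected number of links between
$a$ and $b$ is at least $(E|V|-1)/2=n/c-1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Draw the labels uniformly and independently, fix the random choices of the
algorithm, and let $L$ be the number of labels it uses. A teacher who sees
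$j\le l$ instances can be replaced by $\binom j2\le j(l-1)/2$ comparisons,
made one after another. Adding up Lemma~\ref{le:two} over all pairs of
classes therefore gives
\[
\frac{l-1}{2}\,E[L]\;\ge\;\binom c2\left(\frac nc-\frac12\right).
\]
We now average over the random choices. The worst input costs at least as
much as a random one, so
\begin{equation}\label{eq:finite}
\max_y\labels(\alg,y,l)\ge\frac{c-1}{l-1}\left(n-\frac c2\right).
\end{equation}
Letting $n\to\infty$ and then $c\to\infty$ gives $f^*(\alpha)\le\alpha$.
Also $f^*(\alpha)\le1$, since every instance must be shown to some teacher.
Finally, $2\alpha/(1+\alpha)$ is the harmonic mean of $1$ and $\alpha$, so
it is at least their minimum.
\end{proof}

\section{A label-efficient algorithm}\label{sec:alg}

We now show that the argument above loses nothing, to first order, when
$\alpha$ is small. In this regime a teacher mostly reports that instances
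are different. The \emph{leaders algorithm} (Algorithm~\ref{alg:leaders})
makes use of these reports by identifying the instances of a batch one after
another. Each one that is identified excludes a class for those that follow.
Instances with the same excluded classes are collected from all the batches
and labeled together. As in the representatives algorithm, the gain comes
from passing to problems with fewer classes. Throughout this section
$s=l-1$.

\begin{algorithm}[t]
\caption{The leaders algorithm}\label{alg:leaders}
\textbf{input}: a set $X$ of $m$ instances

\textbf{output}: the true partition of $X$
\begin{enumerate}
\item If $m\le l$, send $X$ to a teacher and return the answer.
\item Order $X$ at random and call its first element $z$. Cut the rest into
blocks of size $s$, leaving over fewer than $s$ instances.
\item Send each block, together with $z$, to a teacher. In each block,
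choose one \emph{leader} from every class present other than that of $z$,
and number these leaders $1,2,\ldots$
\item Set $P=\{\{z\}\}$. For $i=1,\ldots,s$:
\begin{enumerate}
\item Divide the $i$-th leaders into groups. Two of them share a group when
the first $i-1$ leaders of their blocks occupy the same set of parts of $P$.
\item Run the algorithm on each group, and merge the result into $P$.
\end{enumerate}
\item Place every other member of a block with the leader, or with $z$,
whose class it shares. Merge the leftover instances into $P$ one at a time,
and return $P$.
\end{enumerate}
To \emph{merge} a partition into $P$, compare one member of each of its
parts with one member of each part of $P$. Unite the parts that match, and
add the others as new parts.
\end{algorithm}

The recursion ends because every group is smaller than $X$. After round $i$,
$P$ is the true partition of $z$ and of the leaders numbered at most $i$. It
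follows that the output is always correct.

\begin{theorem}\label{th:alg}
The efficiency of the leaders algorithm is at least
\[
\frac{\alpha}{1+2\alpha}.
\]
\end{theorem}

For the analysis we need to know how often a class repeats within a batch.
The following estimate is a variant of Lemma~1 of \citet{gbe09}.

\begin{lemma}\label{le:repeat}
Draw $l$ instances without replacement from $m$ instances that belong to at
most $k$ classes. Let $M$ be $l$ minus the number of classes drawn. Then
\[
E[M]\ge\frac{ls}{2(k+s)}-\frac{l^3}{m}.
\]
\end{lemma}

\begin{proof}
First draw with replacement, and let $p_1,\ldots,p_k$ be the class
frequencies. Draw number $j+1$ shows a new class with probability
\[
\sum_{a}p_a(1-p_a)^j\le\sum_a\frac{p_a}{1+jp_a}\le\frac{k}{k+j},
\]
where the last step uses the concavity of $p/(1+jp)$. So it repeats a class
with probability at least $j/(k+s)$. Summing over $j=0,\ldots,s$ gives the
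first term. Drawing without replacement amounts to conditioning on the drawn
instances being distinct. This event fails with probability at most $l^2/m$,
and $0\le M\le l$, so the expectation drops by at most $l^3/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
Fix $c$ and $l$; the constants in $O(\cdot)$ depend only on them. Put
$T_k=2+k/s$. We show by induction on $k\le c$ that any $m$ instances from at
most $k$ classes cost at most $T_km+O(1)$ labels in expectation. This is
clear when $m\le l$, so let $m>l$.

All the members of a group of $i$-th leaders avoid the same $i$ classes of
$X$, namely those of $z$ and of the earlier leaders. By induction, the group
costs $T_{k-i}$ per member, plus $O(1)$. (For $k=1$ there are no leaders,
which starts the induction.) A group is determined by these avoided classes,
so there are at most $2^c$ groups. Hence the additive terms, the merges and
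the leftover instances cost $O(1)$ in total.

It remains to charge each block for its teacher and its leaders. A block
together with $z$ is a random sample as in Lemma~\ref{le:repeat}, and it has
$s-M$ leaders. Its charge is
\begin{align*}
l+\sum_{i=1}^{s-M}T_{k-i}
 &= l+(s-M)T_k-\sum_{i=1}^{s-M}\frac is\\
 &\le l+(s-M)T_k-\left(\frac l2-M\right)\\
 &= sT_k+\frac l2-M\,\frac{k+s}{s}.
\end{align*}
The inequality holds because $\sum_{i=1}^{s}i/s=l/2$ and each of the $M$
omitted terms is at most $1$. By Lemma~\ref{le:repeat}, the expected charge
is at most $sT_k+O(1/m)$. There are at most $m/s$ blocks, which completes
the induction.

Taking $k=c$ and $m=n$, we obtain
\begin{equation}\label{eq:cost}
\max_y\labels(\alg,y,l)\le\Bigl(2+\frac{c}{l-1}\Bigr)n+O(1).
\end{equation}
The efficiency is therefore at least $1/(2+1/\alpha)$.
\end{proof}

\section{Conclusions and further research}

The cost of uncoordinated teachers has a short explanation. On average,
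every two classes must be compared about $n/c$ times, and a label buys fewer
than $l/2$ comparisons. With the leaders algorithm, this gives
\[
\max\left(1,\frac1\alpha\right)\le\frac1{f^*(\alpha)}\le\frac1\alpha+2 .
\]
\citet{gbe09} placed $f^*(\alpha)/\alpha$ between $2/3$ and $2$ in the limit
$\alpha\to0$, and left its value open. The value is $1$. Moreover,
(\ref{eq:finite}) and (\ref{eq:cost}) determine the optimal number of labels
per instance, as $n\to\infty$, to within an additive $3$ for every fixed $c$
and $l$.

We have not determined $f^*(\alpha)$ for any fixed $\alpha$. For large
$\alpha$ our upper bound is the trivial one, and the algorithms of
\citet{gbe09} have better guarantees than Theorem~\ref{th:alg}. In that
range many of the comparisons within a batch follow from the others, and a
sharper count would have to take this into account.

\end{document}
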